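\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{\bf Universality of polynomial global attractors and the price of positive invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost Lyapunov functions and semidefinite programming give positively invariant sets that converge from outside to the global attractor of a polynomial system. We prove a converse: for sections and volumes of global attractors, approximability from outside is the only restriction. The affine sections of the attractors of a single one-parameter polynomial family run through all compact subsets of a cube, and rational parameters give exactly the effectively closed ones. The volumes of attractors of systems with integer coefficients are exactly the non-negative upper semicomputable numbers, already in a fixed dimension and degree. Every convex body is a projection of the attractor of a quadratic system. As a consequence we obtain one system with integer coefficients, all of whose solutions tend to the origin, for which positively invariant semialgebraic neighbourhoods approach the attractor more slowly than any computable rate. Without invariance, polynomials of degree $k$ always achieve the Hausdorff error $O(1/k)$.
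\end{abstract}

\section{Introduction}

A global attractor can rarely be written down, so one tries to enclose it. For polynomial systems, sum-of-squares (SOS) programming bounds its extreme values \cite{Goluskin}, gives outer approximations that converge in volume \cite{SK}, and gives positively invariant enclosures \cite{JP}. Schlosser \cite{Schlosser} obtained convergence and invariance together, from one hierarchy of semidefinite programs (SDPs) whose values decrease to the volume of the attractor. That theorem has no rate and no stopping criterion, and the experiments in \cite{Schlosser} suggest that invariance costs accuracy. Polynomial rates are now known for several related hierarchies \cite{STL}. Since a polynomial system has only finitely many coefficients, one may hope that its attractor is regular enough for some rate to hold.

We show that this is not so, by determining what the limits of such methods can be. Every compact set is an affine section of a polynomial global attractor, and rational coefficients suffice exactly when an algorithm can approximate the set from outside (Theorem~\ref{thm:sections}). Every non-negative number that an algorithm can approximate from above is the volume of the attractor of a system with integer coefficients (Theorem~\ref{thm:volumes}). All convex bodies and all closures of bounded Lipschitz domains are projections of attractors of quadratic systems (Theorem~\ref{thm:projections}). Finally, for one fixed system, positively invariant semialgebraic neighbourhoods converge at no computable rate, however they are found (Theorem~\ref{thm:rates}). Chaos plays no role: in Theorems~\ref{thm:sections}, \ref{thm:volumes} and \ref{thm:rates} every solution tends to the origin.

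The closest earlier results are of two kinds. The first concerns systems whose right-hand side may itself contain a program. Rojas and Sablik \cite{RS} showed that strongly attracting sets of computable maps are effectively closed, gave a non-computable example on the Cantor space, and asked whether their bounds stay sharp for more regular systems. Gra\c{c}a and Zhong \cite{GZ} constructed non-computable basins for smooth vector fields and analytic maps. The second kind concerns polynomial systems. From suitable initial values these simulate Turing machines \cite{GCB,CMP} and approximate arbitrary continuous functions \cite{BP}. Lyapunov stability \cite{Korda} and global asymptotic stability \cite{SLL} were recently proved undecidable for them, and \cite{ZZG} gives exponential lower bounds on the complexity of polynomial Lyapunov functions. The last three results are about families of systems. We know of no earlier polynomial system with rational coefficients whose global attractor is non-computable.

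Our construction borrows several ideas. Testing Diophantine equations with trigonometric functions goes back to Richardson \cite{Richardson}. Error correction by fast relaxation is used in \cite{GCB}, the digits of a real number serve as storage in \cite{BP}, and a projective lift to a homogeneous vector field is used in \cite{Korda}. The form of Theorem~\ref{thm:volumes} follows the Hochman--Meyerovitch theorem on entropies \cite{HM}. The difficulty specific to global attractors is that no initial value can be prescribed, because every bounded entire solution contributes to the set and to its volume.

\section{Notations}

We write $|\cdot|$ for the Euclidean norm, $a\cdot b$ for the inner product and $\lambda$ for the Lebesgue measure. By $\dist(x,K)$ we mean the distance from a point to a set, and by $\dist(K_1,K_2)$ the Hausdorff distance. The polynomials of degree at most $k$ form the space $\R[x]_k$. We identify $\C$ with $\R^2$. A rational function is called \emph{regular} if it is a quotient of polynomials with integer coefficients whose denominator is positive everywhere. We abbreviate ``computably enumerable'' by c.e. In each dimension, $B_1,B_2,\ldots$ is a computable list of the open balls with rational centre and radius.

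\section{Setting and preliminary definitions}

We study systems
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x\in\R^N,
\end{equation}
with a polynomial vector field $f$ and flow $\varphi_t$.

\begin{definition}
A set $S$ is \emph{positively invariant} if $\varphi_t(S)\subset S$ for all $t\ge0$. A compact set $\A$ is the \emph{global attractor} (GA) of (\ref{eq:ode}) if $\varphi_t(\A)=\A$ for all $t\geq 0$ and $\A$ attracts every bounded set uniformly.
\end{definition}

The GA exists as soon as there is a bounded absorbing set, and it consists of the points whose backward solution is bounded \cite{Robinson}. For a positively invariant closed ball $X$ with $\A$ in its interior, $\A$ is both the global and the minimal attractor for $X$ in the sense of \cite{Schlosser}.

Most of our systems have the form
\begin{equation}\label{eq:form}
\dot x=F(x)-|x|^{d+1}x,\qquad F\text{ homogeneous of odd degree }d.
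\end{equation}

\begin{remark}\label{rem:scaling}
Let $R\geq 2$ be an integer with $|F(x)|\le\frac12R^2|x|^d$. Then $x\cdot f(x)\le-\frac12|x|^{d+3}$ for $|x|\ge R$. Hence (\ref{eq:form}) has a GA $\A$, and we can take $X=\{|x|\le R\}$. For $c>0$, the substitution $x(t)\mapsto c\,x(c^{d+1}t)$ shows that replacing $F$ by $c^2F$ replaces $\A$ by $c\A$.
\end{remark}

\begin{definition}
\begin{enumerate}
\item A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals.
\item A set is \emph{effectively open} if it is the union of the $B_j$ over a c.e.\ set of indices. Its complement is \emph{effectively closed}. We write $U_e$ for the union over the $e$-th c.e.\ set.
\item A \emph{computable rate} is a computable non-increasing sequence of positive rationals $\rho_k\to0$.
\end{enumerate}
\end{definition}

A real sequence or function is \emph{computable} if an algorithm evaluates it to any requested accuracy. Computable functions are continuous. Flows of regular vector fields are computable, and so are integrals of computable functions over boxes; see \cite{Weihrauch} for background. We also use the following classical theorems.

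\begin{itemize}
\item \emph{Davis--Putnam--Robinson--Matiyasevich} \cite{Mat}. For every c.e.\ set $\mathcal D\subset\Z^j$ there are $l\in\N$ and a polynomial $D$ with integer coefficients such that $a\in\mathcal D$ if and only if $D(a,b)=0$ for some $b\in\Z^l$.
\item \emph{Kleene} \cite{DH}. If the sets $O_e$ are effectively open uniformly in $e$, then $O_e=U_e$ for some $e$.
\item \emph{Chaitin} \cite{DH}. There is an upper semicomputable, Martin-L\"of random number $\alpha^*\in(0,1)$, namely $1-\Omega$. It lies in only finitely many members of any computable sequence of rational intervals of lengths $O(2^{-j})$.
\item \emph{Tarski} \cite{BPR}. First-order statements over $\R$ with rational coefficients are decidable. In particular, a number defined by such a formula can be computed from the formula.
\item \emph{Nagumo} \cite{Blanchini}. A compact set $S$ is positively invariant for (\ref{eq:ode}) if and only if $\liminf_{t\searrow0}\dist(x+tf(x),S)/t=0$ for all $x\in S$.
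\end{itemize}

\section{Outer approximations of the global attractor}

Let $X=\{|x|\le R\}$ be positively invariant with $\A$ in its interior. Following \cite{JP,Schlosser}, we call $J\geq 0$ an \emph{almost Lyapunov function} with level $\varepsilon\ge0$ if
\begin{equation}\label{eq:almost}
\nabla J\cdot f\le\varepsilon-J\quad\text{on }X.
\end{equation}
Then $J(\varphi_t(x))-\varepsilon\le e^{-t}(J(x)-\varepsilon)$ on $X$. So for each $\varepsilon'\ge\varepsilon$ the set $\{J\le\varepsilon'\}\cap X$ is positively invariant and contains $\A$. In its version for minimal attractors, the hierarchy of \cite{Schlosser} is
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
d_k^*=\inf&\displaystyle\int_Xw\,dx+\varepsilon\lambda(X)\\[2mm]
\text{s.t.}&w,J\in\R[x]_k,\quad\varepsilon\ge0,\\
&w,\;\;J,\;\;w+J-1,\;\;\varepsilon-J-\nabla J\cdot f\;\in\mathcal Q_k.
\end{array}
\end{equation}
Here $\mathcal Q_k$ consists of the polynomials $\sigma_0+\sigma_1(R^2-|x|^2)$ with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $k$. It is shown in \cite{Schlosser} that $d_k^*\searrow\lambda(\A)$.

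The existence of converging outer approximations restricts the GA as follows. This is essentially known, compare \cite[Theorem~1(iv)]{RS}.

\begin{proposition}\label{prop:necessary}
Let $f$ have rational coefficients and a GA $\A$. Then $\lambda(\A)$ is upper semicomputable. The images and pre-images of $\A$ under affine maps with rational coefficients are effectively closed.
\end{proposition}

\begin{proof}
Fix a closed rational ball $X\supset\A$. We have $x\notin\A$ if and only if $\varphi_{-t}(x)$ exists and lies outside $X$ for some rational $t\ge0$. When this happens, Euler's method with its error bound verifies it on a ball around $x$. So $\A$ and its pre-images are effectively closed. Removing the enumerated balls from $X$ one at a time gives compact semialgebraic sets $A_j\searrow\A$. Their volumes are computable and decrease to $\lambda(\A)$. A closed rational ball misses an affine image of $\A$ if and only if it misses the image of some $A_j$, and for each $j$ this is decidable.
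\end{proof}

\section{A universal family of attractors}

We now prove converses to Proposition~\ref{prop:necessary}. A point leaves the GA when its backward solution blows up. We let the backward solution carry a constant label $p\in\R^m$, search for an integer witness that $p$ lies outside a given set, and blow up if there is one. We first code all compact sets at once. Fix $m\geq 1$ and put $\theta_e:=-4^{-e}$.

\begin{lemma}\label{lem:universal}
There is an effectively open set $U\subset\R\times\R^m$ that contains the complement of $[-1,1]^{1+m}$ and for which the sets $K_\theta:=\{p:(\theta,p)\notin U\}$ have the following properties. For every $e\in\N$ we have $K_{\theta_e}=[-1,1]^m\setminus U_e$. Every compact $K\subset[-1,1]^m$ equals $K_\theta$ for some $\theta\in[-1,1]$.
\end{lemma}

\begin{proof}
Let $C_j\subset(0,1)$ be the union of the open dyadic intervals of length $2^{-j}$ on which the $j$-th binary digit is $1$. Put
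\[
U:=\big(\R^{1+m}\setminus[-1,1]^{1+m}\big)\;\cup\;\bigcup_e\,(2\theta_e,\theta_e/2)\times U_e\;\cup\;\bigcup_jC_j\times B_j .
\]
The first property is clear, and it covers $K=\emptyset$. For $K\neq\emptyset$, let the $j$-th digit of $\theta\in(0,1)$ be $1$ if and only if $B_j\cap K=\emptyset$. Both digits occur infinitely often, so $\theta$ is not dyadic and $K_\theta=K$.
\end{proof}

\subsection{A differential equation that tests membership}

Let $\mathcal D$ be the set of $(a,q)\in\Z^{1+m}\times\Z$ such that $q\ge1$ and the closed ball of radius $1/q$ around $a/q$ lies in $U$. By compactness of the ball, $\mathcal D$ is c.e. After homogenizing its Diophantine equation, we get a form $D$ of degree $\delta\ge1$ with integer coefficients such that
\begin{equation}\label{eq:dioph}
(a,q)\in\mathcal D\iff D(a,q,b,1)=0\ \text{ for some }b\in\Z^l.
\end{equation}
The form has $\nu=m+l+3$ variables. We split vectors $u\in\R^\nu$ accordingly as $u=(u_a,u_q,u_b,u_\nu)$.

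The state of the testing system is
\[
z=(p,\tau,\omega,\xi_0,\ldots,\xi_{\nu+1},\zeta_1,\ldots,\zeta_\nu)\in\R^m\times\R\times\R\times\C^{\nu+2}\times\C^\nu=:\R^{N-1}.
\]
With $M:=\delta+5$ and $s_j:=\operatorname{Im}\xi_j$, define the regular functions
\[
r:=\sum_{j=0}^{\nu+1}|\xi_j-1|^2+\frac1{(1+\tau^2)^2},\qquad u_j:=\frac{s_0s_j}{r^2}\quad(1\le j\le\nu),\qquad\kappa:=\frac{r^{M-1}}{r^{2M}+s_0^2}.
\]
The equations are
\begin{equation}\label{eq:G}
\begin{aligned}
\dot p&=0,\qquad\dot\tau=1,\qquad\dot\omega=2-\omega^{2\nu+1},\\
\dot\xi_j&=(i\omega^j+1-|\xi_j|^2)\,\xi_j&&(0\le j\le\nu+1),\\
\dot\zeta_j&=(i\dot u_j+1-|\zeta_j|^2)\,\zeta_j+\kappa\,(1-\zeta_j)&&(1\le j\le\nu),
\end{aligned}
\end{equation}
where $\dot u_j$ is the derivative of $u_j$ along the first two lines. Thus (\ref{eq:G}) reads $\dot z=G(z)$ with a regular vector field $G$. We denote its flow by $\psi_t$.

The oscillators $\xi_j$ move the vector $u$ through $\R^\nu$, and $\zeta_j$ is meant to equal $e^{iu_j}$. Whenever $s_0$ vanishes, so do all $u_j$. At that moment the correct value of $\zeta_j$ is known to be $1$, and the pulse $\kappa$ enforces it. This removes the dependence on the initial value.

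Below, $c$ and $C$ denote positive constants that depend only on $m$ and $D$.

\begin{lemma}\label{lem:track}
All solutions of (\ref{eq:G}) exist for $t\ge0$. If $r_0>0$ is small enough, then for every solution and every time $t_1\ge2$ at which $r\le r_0$ and $r\le s_0\le3r$, we have
\[
|\zeta_j-e^{iu_j}|\le r^{\delta+1}\qquad(1\le j\le\nu).
\]
\end{lemma}

\begin{proof}
Let $h$ be one of $|\omega|$, $|\xi_j|$, $|\zeta_j|$. Whenever $h\ge2$ we have $\dot h\le h-h^3$, hence $\frac d{dt}h^{-2}\ge\frac32$. So solutions exist for $t\ge0$, and $h\le2$ for $t\ge1$. The function $\sqrt r$ is the norm of the vector with entries $\xi_j-1$ and $(1+\tau^2)^{-1}$. It is therefore $C$-Lipschitz in time for $t\ge1$.

Put $r_1:=r(t_1)$. On $[t_1-6r_1,t_1]$ we have $|\sqrt r-\sqrt{r_1}|\le Cr_1$. For small $r_0$ it follows that on this interval
\[
r_1/2\le r\le2r_1\qquad\text{and}\qquad\dot s_0=\operatorname{Re}\xi_0+(1-|\xi_0|^2)s_0\in[\tfrac12,2].
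\]
So $s_0$ vanishes at some time $t_0$ in the interval and then increases to $s_0(t_1)\in[r_1,3r_1]$. Using $s_0$ as variable of integration, and $|u_j|\le Cs_0/r_1^2$, we get
\begin{align*}
\int_{t_0}^{t_1}\kappa\,dt&\ge c\int_0^{r_1^M}\frac{r_1^{M-1}}{r_1^{2M}+s^2}\,ds\ge\frac c{r_1},\\
\int_{t_0}^{t_1}\kappa|u_j|\,dt&\le Cr_1^{M-3}\int_0^1\frac{s\,ds}{r_1^{2M}+s^2}\le Cr_1^{\delta+2}\log\frac1{r_1}.
\end{align*}
The error $\eta:=\zeta_je^{-iu_j}-1$ satisfies
\[
\dot\eta=(1-|\zeta_j|^2)\zeta_je^{-iu_j}+\kappa\,(e^{-iu_j}-1)-\kappa\eta .
\]
Since $|\zeta_j|\le2$ and $|1-|\zeta_j||\le|\eta|$, we have $\frac d{dt}|\eta|\le(6-\kappa)|\eta|+\kappa|u_j|$ almost everywhere. With $|\eta(t_0)|\le3$, Gronwall's inequality gives
\[
|\eta(t_1)|\le e^{36r_1}\Big(3e^{-c/r_1}+Cr_1^{\delta+2}\log\frac1{r_1}\Big),
\]
which is at most $r_1^{\delta+1}$ for small $r_0$.
\end{proof}

The test is carried out by the function
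\begin{equation}\label{eq:E}
E:=\frac r{r_0}+\Big(\frac{s_0}r-2\Big)^2+\sum_{j=1}^\nu\frac{|\zeta_j-1|^2}{r^{2\delta}}+(u_\nu-6)^2+D(u)^2+|u_q\,(\theta,p)-u_a|^2 .
\end{equation}
Let $Z$ be the set of states $z$ with $\xi_j\ne0$ for all $j$.

\begin{lemma}\label{lem:test}
Let $1/r_0$ be a sufficiently large integer.
\begin{enumerate}
\item If $p\in K_\theta$, then $E(\theta,\psi_t(z))\ge1$ for all $t\ge2$.
\item If $p\notin K_\theta$ and $z\in Z$, then $E(\theta,\psi_t(z))\le\frac12$ for a set of times $t\geq 0$ of infinite measure.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that $E<1$ at some time $t\ge2$. The first two terms of (\ref{eq:E}) show that Lemma~\ref{lem:track} applies. With the third term we get $|e^{iu_j}-1|\le2r^\delta$. Hence $|u-2\pi n|\le Cr^\delta$ for some $n=(a,q,b,n_\nu)\in\Z^\nu$. For small $r_0$ the fourth term forces $n_\nu=1$. Since $|u_j|\le3r^{-1/2}$, the fifth term gives
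\[
(2\pi)^\delta|D(n)|\le|D(u)|+Cr^{-(\delta-1)/2}\,r^\delta<2\pi .
\]
So the integer $D(n)$ is zero, and $(a,q)\in\mathcal D$ by (\ref{eq:dioph}). Because $p\in K_\theta$, we have $(\theta,p)\in[-1,1]^{1+m}$, and the last term gives
\[
2\pi|q\,(\theta,p)-a|\le1+Cr^\delta<2\pi .
\]
Thus $(\theta,p)$ is within $1/q$ of $a/q$ and belongs to $U$. This contradicts $p\in K_\theta$.

2. By Dirichlet's approximation theorem there are $(a,q)$ with $|q\,(\theta,p)-a|\le\frac1{20}$ and $q$ arbitrarily large. As $(\theta,p)$ lies in the open set $U$, such a pair belongs to $\mathcal D$ once $q$ is large. Choose $n=(a,q,b,1)$ with $D(n)=0$.

For small $\bar r>0$ we define a point $\bar\xi$ with all $|\bar\xi_j|=1$. Take $\bar\xi_0,\ldots,\bar\xi_\nu$ near $1$ with imaginary parts $2\bar r,\pi n_1\bar r,\ldots,\pi n_\nu\bar r$. They contribute $O(\bar r^2)$ to $\sum_j|\bar\xi_j-1|^2$, so we can choose $\bar\xi_{\nu+1}$ to make this sum equal to $\bar r$. As $\xi\to\bar\xi$ and $\tau\to\infty$, we have $r\to\bar r$, $s_0/r\to2$ and $u\to2\pi n$. By Lemma~\ref{lem:track}, the corresponding upper limit of $E$ along the solution is at most
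\[
\bar r/r_0+\nu\bar r^2+(2\pi-6)^2+(\pi/10)^2 .
\]
Fix $\bar r$ so small that this is less than $\frac14$. Then $E\le\frac12$ at all large times at which $\xi(t)$ lies in a certain neighbourhood of $\bar\xi$.

Now $\omega(t)$ converges exponentially to $\omega_*=2^{1/(2\nu+1)}$, and $|\xi_j(t)|\to1$ because $z\in Z$. Hence $\xi_j(t)-e^{i(\phi_j+\omega_*^jt)}\to0$ for some phases $\phi_j$. The numbers $1,\omega_*,\ldots,\omega_*^{\nu+1}$ are linearly independent over $\Q$, since $\omega_*$ has degree $2\nu+1$. By Weyl's equidistribution theorem, $\xi(t)$ spends infinite time in that neighbourhood.
\end{proof}

\subsection{From the test to an attractor}

Fix $r_0$ as in Lemma~\ref{lem:test}. We denote the first coordinate of $x\in\R^N$ by $y$. For $y\ne0$ we write $x=y\,(1,z)$.

\begin{proposition}\label{prop:structure}
There is a polynomial map $F(\theta,x)$ with integer coefficients, of degree at most two in $\theta$ and homogeneous of odd degree $d$ in $x$, and there is a computable function $W:\R\times Z\to(0,\infty)$, such that the GA of $\dot x=F(\theta,x)-|x|^{d+1}x$ is
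\begin{equation}\label{eq:structure}
\A_\theta=\{0\}\cup\{y\,(1,z):\ z\in Z,\ p\in K_\theta,\ |y|\le W(\theta,z)\}.
\end{equation}
Every solution tends to $0$ as $t\to\infty$. Every solution in $\A_\theta$ also tends to $0$ as $t\to-\infty$.
\end{proposition}

\begin{proof}
We suppress $\theta$ in the notation.

\emph{Step 1: the vector field.} Put
\[
P:=\tau^2\,(2E-1)\prod_j|\xi_j|^2 .
\]
Choose a positive $\Delta\in\Z[z]$ such that $\Delta G$, $\Delta P$ and $\Delta/(1+|z|^2)$ are polynomials with integer coefficients. For odd $d$ let
\[
Q:=2\Delta^3,\qquad g_3:=\frac{(1+|z|^2)^{(d+1)/2}}Q,\qquad g_1:=-\tfrac12\,G\cdot\nabla(P+\log g_3).
\]
Then
\[
Qg_1=-\Delta^3\,G\cdot\nabla P-(d+1)\Delta^3\frac{G\cdot z}{1+|z|^2}+3\Delta^2\,G\cdot\nabla\Delta
\]
is a polynomial with integer coefficients, and its degree is bounded independently of $d$. Fix an odd $d\ge3$ that exceeds the degrees in $z$ of $Qg_1$ and $Q(g_1z+G)$, and define
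\[
F(x):=-y^d\,Q(z)\,\big(g_1(z),\;g_1(z)z+G(z)\big).
\]
This is a homogeneous polynomial map of degree $d$ in $x$ and is divisible by $y$. It has degree at most two in $\theta$, because $E$ has.

\emph{Step 2: backward solutions.} The hyperplane $y=0$ is invariant, and on it $\dot x=-|x|^{d+1}x$. So it meets $\A$ only at $0$. For $y\ne0$ the time-reversed system reads
\[
\dot z=y^{d-1}Q\,G(z),\qquad\dot y=y^{d-1}Q\,(g_1y+g_3y^3).
\]
In the new time $\sigma$ given by $d\sigma=y^{d-1}Q\,dt$, the variable $z$ follows $\psi_\sigma$ and $y$ solves a Bernoulli equation. By the choice of $g_1$,
\begin{equation}\label{eq:bernoulli}
\frac d{d\sigma}\,\frac{e^{-P}}{g_3\,y^2}=-2e^{-P}.
\end{equation}
We claim that for $y\neq 0$
\begin{equation}\label{eq:criterion}
y\,(1,z)\in\A\iff2y^2g_3(z)I(z)\le1,\qquad I(z):=\int_0^\infty e^{P(z)-P(\psi_\sigma(z))}\,d\sigma .
\end{equation}
If the inequality fails, (\ref{eq:bernoulli}) shows that $|y|\to\infty$ at a finite $\sigma$. So the point is not in $\A$.

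If it holds, (\ref{eq:bernoulli}) shows that $(y,z)$ exists for all $\sigma\ge0$. Suppose that the backward solution is nevertheless unbounded. Then it reaches the region $|x|\ge R$ of Remark~\ref{rem:scaling} and stays there. In that region $\frac d{dt}|x|^{-2}\le-|x|^{d-1}$, so $\int|x|^{d-1}dt$ is finite over the whole backward solution. Since $F$ is divisible by $y$, we have $|\dot z|\le\mathrm{const}\cdot|x|^{d-1}(1+|z|)$. Hence $z$ stays bounded, and so does $\sigma=\int y^{d-1}Q\,dt$. But $(y,z)$ is bounded on bounded intervals of $\sigma$. This contradiction proves (\ref{eq:criterion}).

\emph{Step 3: the integral.} If $z\notin Z$, then $P$ vanishes along $\psi_\sigma(z)$, and $I(z)=\infty$. If $z\in Z$ and $p\notin K_\theta$, then $P\le0$ for a set of times of infinite measure by Lemma~\ref{lem:test}, and again $I(z)=\infty$.

For the remaining case, define $\tilde P$ like $P$ but with $\max\{2E-1,1\}$ in place of $2E-1$, and put
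\[
\tilde I(z):=\int_0^2e^{P(z)-P(\psi_\sigma(z))}\,d\sigma+\int_2^\infty e^{P(z)-\tilde P(\psi_\sigma(z))}\,d\sigma .
\]
Each $|\xi_j|$ moves monotonically towards $1$, so
\[
\tilde P(\psi_\sigma(z))\ge(\tau+\sigma)^2\prod_j\min\{1,|\xi_j|^2\}.
\]
This explicit tail bound shows that $\tilde I$ is finite, positive and computable on $\R\times Z$. By Lemma~\ref{lem:test}, $I=\tilde I$ whenever $p\in K_\theta$. So (\ref{eq:structure}) holds with $W:=(2g_3\tilde I)^{-1/2}$.

\emph{Step 4: limits.} On $\{y\ne0\}$ the continuous function $\tau$ strictly decreases along solutions of (\ref{eq:form}). Suppose that a bounded forward or backward solution had a limit point with $y\ne0$. By monotonicity $\tau$ would be constant on the orbit of that point, which is impossible. So all limit points lie in $\A\cap\{y=0\}=\{0\}$.
\end{proof}

\subsection{Sections and volumes}

Let $z^*(p)\in Z$ be the state with label $p$ and with $\tau=\omega=0$, $\xi_j=1$, $\zeta_j=0$. Put $\iota(p):=(1,z^*(p))$. This is an isometric affine embedding of $\R^m$ into $\R^N$.

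\begin{theorem}\label{thm:sections}
For every $m$ there is a family of systems (\ref{eq:form}), with $F=F(\theta,x)$ a polynomial map with integer coefficients, that has the following properties.
\begin{enumerate}
\item All solutions tend to the origin.
\item For every compact $K\subset[-1,1]^m$ there is $\theta\in[-1,1]$ with $\iota^{-1}(\A_\theta)=K$.
\item The parameter $\theta$ can be chosen rational if and only if $K$ is effectively closed.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the family of Proposition~\ref{prop:structure}. The function $W(\theta,z^*(p))$ is continuous and positive. So there is an integer $c$ with $cW(\theta,z^*(p))\ge1$ on $[-1,1]^{1+m}$. By Remark~\ref{rem:scaling}, Proposition~\ref{prop:structure} remains true if we replace $F$ by $c^2F$ and $W$ by $cW$. Then (\ref{eq:structure}) gives $\iota^{-1}(\A_\theta)=K_\theta$. The theorem now follows from Lemma~\ref{lem:universal} and Proposition~\ref{prop:necessary}.
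\end{proof}

From now on $F$ and $W$ are normalized as in this proof. We choose the radius $R$ of Remark~\ref{rem:scaling} uniformly for $\theta\in[-1,1]$.

Prescribing the volume is more delicate. The natural choice is $K_\theta=[0,\beta]$, but the thickness $W$ depends on the parameter $\theta$ that codes $\beta$. Kleene's theorem resolves this circularity.

\begin{theorem}\label{thm:volumes}
There are $N$ and $d$ such that the following are equivalent for $\alpha\ge0$.
\begin{enumerate}
\item $\alpha$ is upper semicomputable.
\item $\alpha$ is the volume of the GA of a polynomial system with rational coefficients.
\item $\alpha$ is the volume of the GA of a system (\ref{eq:form}) on $\R^N$, with $F$ of degree $d$ and with integer coefficients, all of whose solutions tend to the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:necessary} we only have to show that 1 implies 3. Take $m=1$. For $\theta\in[-1,1]$ and $\beta\ge0$ define
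\[
V(\theta,\beta):=\frac2N\int_{\{z\in Z:\ 0\le p\le\beta\}}\min\Big\{W(\theta,z),\frac R{\sqrt{1+|z|^2}}\Big\}^N dz .
\]
The integrand is positive and computable on $Z$, and it is at most $R^N(1+|z|^2)^{-N/2}$. The integral of this bound over the part of $\R^{N-1}$ where $|z|>j$ or some $|\xi_i|<1/j$ is $O(1/j)$. Hence $V$ is computable. As a function of $\beta$ it is strictly increasing, vanishes at $0$, and is Lipschitz by the same bound.

For $p\in K_\theta$ the minimum equals $W$, because $\A_\theta\subset\{|x|\le R\}$. The map $(y,z)\mapsto y\,(1,z)$ has Jacobian of modulus $|y|^{N-1}$. So (\ref{eq:structure}) gives
\begin{equation}\label{eq:volume}
\lambda(\A_\theta)=V(\theta,\beta)\qquad\text{whenever }K_\theta=[0,\beta].
\end{equation}

Let $\alpha=\inf_j\alpha_j$ with a computable rational sequence $(\alpha_j)$. Choose a positive integer $c$ with $c^NV(\theta,1)>\alpha$ for all $\theta\in[-1,1]$, and put $c_e:=4^ec$. The sets
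\[
O_e:=(-\infty,0)\cup\bigcup_j\{\beta>0:\ c_e^NV(\theta_e,\beta)>\alpha_j\}
\]
are effectively open uniformly in $e$. By Kleene's theorem there is $e$ with $O_e=U_e$. By Lemma~\ref{lem:universal} we then have $K_{\theta_e}=[0,\beta]$, where $\beta\in[0,1)$ is the unique solution of $c_e^NV(\theta_e,\beta)=\alpha$.

The map $c_e^2F(\theta_e,\cdot)$ has integer coefficients, since $F$ has degree at most two in $\theta$. The corresponding GA is $c_e\A_{\theta_e}$, and its volume is $\alpha$ by (\ref{eq:volume}).
\end{proof}

\subsection{Projections and quadratic systems}

In practice one often observes only a few coordinates of an attractor. For this question the degree can be lowered to two. Introducing monomials as new variables is classical \cite{Kerner}, but we have to do it without creating new bounded entire solutions.

\begin{lemma}\label{lem:quadratic}
Let $f$ be polynomial with $x\cdot f(x)\le L-1-|x|^2$ for some $L\in\N$, let $\A$ be its GA, and let $\Psi:\R^N\to\R^m$ be polynomial. Then $\Psi(\A)$ is a coordinate projection of the GA of a quadratic system. The dimension of this system depends only on $N$, $m$ and a bound for the degrees of $f$ and $\Psi$. Its coefficients are rational if those of $f$ and $\Psi$ are.
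\end{lemma}

\begin{proof}
Let $k\ge2$ bound the degrees. We add a scalar variable $x_0$, put $v_1:=(1,x_0,x)$, and add tensor variables $v_j\in(\R^{N+2})^{\otimes j}$ for $2\le j\le k$. Choose linear maps $\ell$ and $\ell'$ with $\ell(v_1^{\otimes k})=f(x)$ and $\ell'(v_1^{\otimes k})=\Psi(x)$. The first equations are
\[
\dot x=x_0\,\ell(v_k),\qquad\dot x_0=L-x_0-x\cdot\ell(v_k).
\]
They can be written as $\dot v_1=Tv_1$, where $T$ is a constant matrix $T_0$ plus a skew-symmetric matrix that is linear in $v_k$. Let $T^{(j)}$ be the sum of the actions of $T$ on the $j$ tensor factors. With an integer $\gamma\ge k\|T_0\|+1$, the remaining equations are
\[
\dot v_j=T^{(j)}v_j-\gamma\,(v_j-v_1\otimes v_{j-1})\qquad(2\le j\le k).
\]
This system is quadratic. The errors $\eta_j:=v_j-v_1^{\otimes j}$ satisfy $\eta_1=0$ and $\dot\eta_j=(T^{(j)}-\gamma)\eta_j+\gamma\,v_1\otimes\eta_{j-1}$. Therefore
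\[
\frac d{dt}|\eta_j|\le-|\eta_j|+\gamma|v_1||\eta_{j-1}|,\qquad\frac d{dt}|v_1|^2=2x_0(L-x_0)\le\frac{L^2}2 .
\]
So solutions exist for $t\ge0$, and by induction on $j$ the products $|v_1||\eta_j|$ tend to zero exponentially. This holds uniformly on bounded sets of initial values, as do the next statements. After some time we have $x\cdot\ell(v_k)\le L-\frac12-|x|^2$. Then $\dot x_0\ge\frac12-x_0$, so eventually $x_0\ge\frac14$. Then $\frac d{dt}|x|^2\le2x_0(L-|x|^2)$, so eventually $|x|^2\le L+1$. Finally, the equation for $x_0$ gives an eventual upper bound for $x_0$ that does not depend on the initial value. Hence there is a GA $\A'$. On it $\eta_j=0$, $x_0\ge\frac14$ and $\dot x=x_0f(x)$, so its projection to $x$ is contained in $\A$.

For the reverse inclusion, let $H:=L+\max_{\A}|x\cdot f|$. The compact set
\[
Y:=\{x\in\A,\ 1\le x_0\le H,\ \eta_j=0\text{ for all }j\}
\]
is positively invariant. Its images $Y_t$ under the flow therefore decrease to a subset of $\A'$. Given $\bar x\in\A$, a solution that starts in $Y$ above $\varphi_{-Ht}(\bar x)$ arrives above $\bar x$ at a time $\ge t$. So every $Y_t$ has a point above $\bar x$, and by compactness so has $\A'$.

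It remains to add $w\in\R^m$ with the quadratic equation $\frac d{dt}(w-\ell'(v_k))=-(w-\ell'(v_k))$. On the GA of the full system we have $w=\Psi(x)$.
\end{proof}

\begin{definition}
A compact set $K\subset\R^m$ is \emph{$k$-star-shaped} with centre $a\in K$ if every point of $K$ is the endpoint of a polynomial path $[0,1]\to K$ of degree at most $k$ that starts at $a$.
\end{definition}

For $k=1$ this is the usual notion, which includes convex bodies. Section~\ref{sec:examples} treats Lipschitz domains.

\begin{theorem}\label{thm:projections}
Every $k$-star-shaped compact set $K\subset\R^m$ is a coordinate projection of the GA of a quadratic system whose dimension depends only on $m$ and $k$. If $K$ has a rational centre, then the coefficients can be chosen rational if and only if $K$ is effectively closed.
\end{theorem}

\begin{proof}
Polynomials of degree at most $k$ that map $[0,1]$ into $K$ have bounded coefficients. So for a large integer $\Lambda$ the set
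\[
K':=\Big\{(p_1,\ldots,p_k)\in(\R^m)^k:\ a+\Lambda\sum_{j=1}^kt^jp_j\in K\text{ for all }t\in[0,1]\Big\}
\]
is a compact subset of $[-1,1]^{mk}$. It is enough to impose the condition for rational $t$. Hence $K'$ is effectively closed if $K$ is and $a$ is rational. Take the family of Theorem~\ref{thm:sections} in dimension $mk$ and a parameter $\theta$ with $K_\theta=K'$, rational in the effective case.

For a large integer $n$, the polynomial
\[
\chi(y):=1-(1-y^2)^2(1-y^2/R^2)^n
\]
maps $[-R,R]$ into $[0,1]$. It satisfies $\chi(0)=0$ and $\chi(1)=1$. Put
\[
\Psi(x):=a+\Lambda\sum_{j=1}^k\chi(y)^jp_j .
\]
This is a polynomial in $x$, because $y$ divides $\chi$ and the entries of $yp_j$ are coordinates of $x$. By (\ref{eq:structure}) we have $\Psi(\A_\theta)\subset K$. Conversely, $\iota(K')\subset\A_\theta$ and $\Psi(\iota(K'))=K$. Now apply Lemma~\ref{lem:quadratic}, whose hypothesis holds for every system (\ref{eq:form}). Effective closedness is necessary by Proposition~\ref{prop:necessary}.
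\end{proof}

Some hypothesis on paths in $K$ is needed, and connectedness is not enough.

\begin{proposition}\label{prop:rigid}
Let $\A$ be the GA of a polynomial system with real coefficients, and let $\Psi$ be a polynomial map. Then all but finitely many points of $\Psi(\A)$ lie on a non-constant analytic path in $\Psi(\A)$.
\end{proposition}

\begin{proof}
Let $Y$ be the set where all Lie derivatives of $\Psi$ along $f$ of order at least one vanish. It is algebraic by Hilbert's basis theorem. By analyticity it consists of the points along whose solution $\Psi$ is constant. Every forward solution has a limit point in $\A$, so $\Psi(Y)\subset\Psi(\A)$. The set $\Psi(Y)$ is semialgebraic. It has finitely many isolated points, and its other points lie on non-constant analytic paths in $\Psi(Y)$ by the Nash curve selection lemma \cite{BCR}. For $x\in\A\setminus Y$ we use the path $t\mapsto\Psi(\varphi_t(x))$.
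\end{proof}

\section{Convergence rates for invariant approximations}

We return to almost Lyapunov functions and the SDPs (\ref{eq:sdp}). We need a standard property of random numbers.

\begin{lemma}\label{lem:random}
Let $(a_k)$ be a computable non-increasing real sequence with $a_k\ge\alpha^*$, and let $(\rho_k)$ be a computable rate. Then $a_k-\alpha^*\ge\rho_k$ for all large $k$.
\end{lemma}

\begin{proof}
Compute $k_1<k_2<\cdots$ with $\rho_{k_j}\le2^{-j}$. If $a_k-\alpha^*<\rho_k$ for some $k_j\le k<k_{j+1}$, then $\alpha^*\in[a_{k_{j+1}}-2^{-j},a_{k_{j+1}}]$. We can compute a rational interval of length $2^{2-j}$ that contains this one. By Chaitin's theorem this happens for only finitely many $j$.
\end{proof}

Let $\mathcal S_k$ be the family of closed, positively invariant neighbourhoods $S\subset X$ of the origin that are Boolean combinations of at most $k$ polynomial inequalities of degree at most $k$. The coefficients are arbitrary real numbers, and no certificate of invariance is required.

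\begin{theorem}\label{thm:rates}
There is a system (\ref{eq:form}) with integer coefficients, all of whose solutions tend to the origin, such that the following holds for every computable rate $(\rho_k)$ and all sufficiently large $k$.
\begin{enumerate}
\item Every $S\in\mathcal S_k$ contains $\A$ and satisfies
\begin{equation}\label{eq:slow}
\lambda(S\setminus\A)\ge\rho_k\qquad\text{and}\qquad\dist(S,\A)\ge\rho_k .
\end{equation}
\item The bounds (\ref{eq:slow}) hold for $S=\{J\le\varepsilon\}\cap X$ whenever $J\in\R[x]_k$ satisfies (\ref{eq:almost}).
\item The values of (\ref{eq:sdp}) satisfy $d_k^*-\lambda(\A)\ge\rho_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the system constructed in the proof of Theorem~\ref{thm:volumes} for $\alpha=\alpha^*$. Let $X$ be its ball from Remark~\ref{rem:scaling}, with radius again denoted by $R$. Then $X\in\mathcal S_k$ for $k\ge2$. By Proposition~\ref{prop:structure}, the backward solution of any point of $\A$ enters every neighbourhood of the origin. Hence each $S\in\mathcal S_k$ contains $\A$.

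For given $k$, only finitely many Boolean combinations occur. For each of them, membership in $\mathcal S_k$ is a first-order condition on the coefficients of the polynomials; for invariance this is Nagumo's theorem.

\emph{Volume.} Let $a_k:=\inf\{\lambda(S):S\in\mathcal S_k\}$. A line meets a set $S\in\mathcal S_k$ in at most $2k^2+1$ intervals and points. Replacing integrals by Riemann sums, one coordinate at a time, gives
\[
\big|\lambda(S)-j^{-N}\#(S\cap j^{-1}\Z^N)\big|\le N(2k^2+1)(2R+1)^{N-1}/j\qquad(j\geq 1).
\]
The least value of $\#(S\cap j^{-1}\Z^N)$ over $\mathcal S_k$ can be found by Tarski's theorem. So $(a_k)$ is computable. It is non-increasing and bounded below by $\lambda(\A)=\alpha^*$. Lemma~\ref{lem:random} gives the first bound in (\ref{eq:slow}).

\emph{Distance.} In the notation of the proof of Theorem~\ref{thm:volumes}, let $v:=c_e^NV(\theta_e,\cdot)$. This function is computable and increasing, has a Lipschitz constant $\Lambda\in\N$, and satisfies $v(\beta)=\alpha^*$. Since $c_e\ge1$, (\ref{eq:structure}) shows that $\iota([0,\beta])\subset\A$. Hence the numbers
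\[
\beta_k:=\inf_{S\in\mathcal S_k}\max\{p\in[0,1]:\iota(p)\in S\}
\]
are at least $\beta$. They are non-increasing, and they are computable by Tarski's theorem.

Let $S\in\mathcal S_k$, $h:=\dist(S,\A)$ and $\iota(p)\in S$. Some point of $\A$ lies within $h$ of $\iota(p)$. Its first two coordinates are $(y,yp')$ with $p'\in[0,\beta]$, whereas those of $\iota(p)$ are $(1,p)$. Thus $p\le(1+h)\beta+h\le\beta+2h$. It follows that
\[
v(\beta_k)-\alpha^*\le2\Lambda\,\dist(S,\A).
\]
Lemma~\ref{lem:random}, applied to $v(\beta_k)$ and the rate $2\Lambda\rho_k$, gives the second bound.

\emph{Almost Lyapunov functions.} For $\varepsilon'>\varepsilon$ the set $\{J\le\varepsilon'\}\cap X$ belongs to $\mathcal S_k$, because it is positively invariant and $J(0)\le\varepsilon$. As $\varepsilon'\searrow\varepsilon$, these compact sets decrease to $\{J\le\varepsilon\}\cap X$. Both bounds pass to the limit.

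\emph{The SDP.} The moments of $\lambda$ on $X$ are rational multiples of $\lambda(X)$. So $d_k^*/\lambda(X)$ is defined by a first-order formula with rational coefficients, and $(d_k^*)$ is computable. It is non-increasing and bounded below by $\alpha^*$, so Lemma~\ref{lem:random} applies.
\end{proof}

\begin{remark}
The slow convergence in Hausdorff distance is caused by invariance and not by the shape of $\A$. By Jackson's theorem there is $J\in\R[x]_k$ with $|J-\dist(\cdot,\A)|\le C_X/k$ on $X$, where $C_X$ depends only on $X$. Then $\{J\le2C_X/k\}\cap X$ is a neighbourhood of $\A$ at Hausdorff distance at most $3C_X/k$. So accuracy $h$ needs only degree $O(1/h)$ without invariance. With invariance, the degree needed eventually exceeds every computable function of $\lceil 1/h\rceil$.
\end{remark}

\begin{remark}
The proof of part 3 applies to any computable non-increasing sequence of upper bounds for $\lambda(\A)$. This includes the hierarchy of \cite{SK} and the version of (\ref{eq:sdp}) in \cite{Schlosser} that has an additional decision variable. In particular, Theorem~\ref{thm:rates} does not rank these methods against each other.
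\end{remark}

\section{Examples}\label{sec:examples}

Our systems contain a universal Diophantine polynomial and are far too large for numerical experiments. We give four examples that follow directly from the theorems.

\emph{A fat Cantor attractor.} Let $K\subset[0,1]$ be the Smith--Volterra--Cantor set. It is effectively closed, so $K=K_\theta$ for a rational $\theta$. By (\ref{eq:structure}), the attractor $\A_\theta$ has positive volume and empty interior. The values $d_k^*$ then converge to a positive number although the attractor contains no ball.

\emph{Extreme values.} Let $\alpha$ be upper semicomputable and $a<\alpha$ rational. Apply Theorem~\ref{thm:projections} to $K=[a,\alpha]$. Together with Proposition~\ref{prop:necessary}, this shows that the numbers $\max_{x\in\A}x_1$ for quadratic systems with rational coefficients are exactly the upper semicomputable reals. For $\alpha=\alpha^*$, Lemma~\ref{lem:random} shows that the SOS bounds of \cite{Goluskin} cannot converge to the true maximum at a computable rate.

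\emph{Lipschitz domains.} Let $K$ be the closure of a bounded connected open set $O$ with Lipschitz boundary, and let $a\in O$ be rational. For $b\in K$ choose a $C^1$ path from $a$ to $b$ that stays in $O$ before its endpoint. If $b\in\partial O$, let it arrive with non-zero vertical velocity in a chart where $\partial O$ is a Lipschitz graph. Every path that is $C^1$-close to this one and ends in $K$ lies in $K$. Take a close polynomial path $\gamma$ with the same endpoints. Then the paths $\gamma(t)+t(b'-b)$ reach all $b'\in K$ near $b$. By compactness, $K$ is $k$-star-shaped for some $k$. So $K$ is a projection of the GA of a quadratic system, whatever its topology.

\emph{The Koch curve.} This set is compact, connected and effectively closed. By Theorem~\ref{thm:sections} it is a section of the GA of a system with rational coefficients. It contains no non-constant analytic path, so by Proposition~\ref{prop:rigid} it is not a projection of the GA of any polynomial system.

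\section{Conclusion}

We determined the affine sections and the volumes of global attractors of polynomial systems with rational coefficients. In both cases, everything that an algorithm can approach from outside occurs. The same holds for projections within the class of $k$-star-shaped sets with a rational centre, already for quadratic systems. Consequently, the convergence theorem of \cite{Schlosser} cannot be supplemented by a computable rate in general, even with constants that depend on the system. Better Positivstellensatz bounds, other cost functions or other certificates of invariance do not change this.

We have not classified all projections, and Proposition~\ref{prop:rigid} shows that further obstructions appear there. We also made no attempt to minimize the dimension, and our systems are degenerate at the origin. It remains to be seen whether the phenomenon occurs in dimension three, or for a set of coefficients of positive measure.

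\end{document}
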